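# Continuants Give the Optimal Exponent of the Single-Error Correction Threshold for Analog Codes with Adaptive Parity Checks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog error-correcting codes (Analog ECCs), introduced by Roth [1], locate outliers in a real vector whose entries all carry bounded noise. By results of Li *et al.* [2] and Jiang *et al.* [3], the best single-error correction threshold at length $n$ and fixed redundancy $r\ge2$ has order $n^{1+\frac1{r-1}}$. We ask what happens when the $r$ parity checks are evaluated exactly, in rounds of sizes $r_1,\dots,r_p$, and each round may depend on the syndrome entries already seen.

For fixed round sizes, we prove that the optimal threshold of deterministic schemes has order
$$n\,(n/\lambda)^{\frac1{K-1}}.$$
Here $K$ is the numerator of the continued fraction $[r_1;r_2,\dots,r_p]$, and $\lambda=1$ unless $r_p=1$ and $r\ge3$, in which case $\lambda=\ln n$. With one check per round, $K$ is the Fibonacci number $F_{r+1}$. In that case we determine the threshold up to absolute constants for all $3\le r<n$.

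We also prove matching bounds for randomized schemes with noise measured in the Euclidean norm. It follows that adaptive $\ell_2/\ell_2$ recovery with sparsity one, a fixed approximation factor greater than one, and success probability $2/3$ takes $\log_\rho\ln n+O(1)$ measurements, where $\rho=\frac{1+\sqrt3}2$. This sharpens the known order $\Theta(\log\log n)$ to an additive constant.

## I. Introduction

An analog device that computes a product $\boldsymbol c=\boldsymbol uA\in\mathbb R^n$ returns a vector
$$\boldsymbol y=\boldsymbol c+\boldsymbol\varepsilon+\boldsymbol e,$$
where $\boldsymbol\varepsilon$ is tolerable noise and $\boldsymbol e$ is a sparse vector of outliers. We scale so that $\|\boldsymbol\varepsilon\|_\infty\le1$. In Roth's model [1], a decoder must report every outlier larger than a threshold $\Delta$, and it must never report a position that has no outlier. This paper concerns a single outlier.

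Let $\Gamma_2(n,n-r)$ be the best threshold of a linear code with $r$ parity checks. For fixed $r\ge2$, the construction of Li *et al.* [2] and the converse of Jiang *et al.* [3] give
$$\Gamma_2(n,n-r)=\Theta\big(n^{1+\frac1{r-1}}\big).\tag{1}$$
The converse finds two columns of the parity matrix that are short relative to the noise zonotope and almost parallel. This argument needs the whole matrix to be fixed in advance. Yet a checksum $\langle\boldsymbol h,\boldsymbol c\rangle=\boldsymbol u(A\boldsymbol h)$ can be requested for a vector $\boldsymbol h$ chosen after other checksums have been inspected. So how much of the exponent in (1) is due to the number of checks, and how much to choosing them beforehand?

We answer this for every division $\mathbf r=(r_1,\dots,r_p)$ of the checks into rounds. Write $\Gamma_2(n;\mathbf r)$ for the optimal deterministic threshold when the checksums are exact.

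1. **The threshold of every fixed schedule.** With $K$ and $\lambda$ as in the abstract, for fixed $\mathbf r$ with $r\ge2$ and $n\to\infty$,
$$\Gamma_2(n;\mathbf r)=\Theta\big(n\,(n/\lambda)^{\frac1{K-1}}\big)$$
(Theorems 3.3 and 5.2). One round gives (1). Two rounds replace $r-1$ by $r_1r_2$, and $r$ rounds replace it by $F_{r+1}-1$.

2. **The fully adaptive threshold at every redundancy.** Let $\varphi=\frac{1+\sqrt5}2$. For all $3\le r<n$, with absolute constants,
$$\Gamma_2(n;1,\dots,1)=\Theta\left(\frac{n}{1+(r-\log_\varphi\ln n)_+}\Big(\frac n{\ln n}\Big)^{\frac1{F_{r+1}-1}}\right)$$
(Theorem 5.3). In particular, reaching a fixed multiple of $n$ takes $\log_\varphi\ln n+O(1)$ checks.

3. **Randomized checks and sparse recovery.** For $3\le r<n$, we determine the threshold of randomized schemes against Euclidean noise, up to constants that depend only on the largest round size (Theorem 6.2). This gives the number of measurements needed for adaptive $1$-sparse $\ell_2/\ell_2$ recovery, with a fixed approximation factor, up to an additive constant (Corollary 6.3).

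The closest earlier construction is that of Indyk, Price and Woodruff [4]. They observed that discarding candidate positions also discards their noise, so that later measurements can be read more finely. Our construction uses this idea. Their algorithm spends one measurement in every round on the value of the outlier. We instead recover that value from a check that also carries information about the position. The check is decoded with the estimate from the previous round. As in the secant method, this reuse produces a recurrence of second order.

The converses show that this recurrence cannot be improved. The deterministic one develops the short-column and packing arguments of [3] into an adversary that tracks both the number of candidate positions and the uncertainty in the value of the outlier.

Section II defines the model. Section III gives the construction. Section IV contains the geometric lemmas, and Section V proves the deterministic lower bounds. Section VI treats randomized schemes, and Section VII concludes.

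## II. Preliminaries

### A. Analog Error Correction with Adaptive Checks

**Schemes.** An *admissible error* is a vector $\boldsymbol x=a\boldsymbol e_i+\boldsymbol\varepsilon\in\mathbb R^n$ with $a\in\mathbb R$ and $\|\boldsymbol\varepsilon\|_\infty\le1$. A *check* $\boldsymbol h\in\mathbb R^n$ returns the exact value $\langle\boldsymbol h,\boldsymbol y\rangle-\langle\boldsymbol h,\boldsymbol c\rangle=\langle\boldsymbol h,\boldsymbol x\rangle$.

A *schedule* is a sequence $\mathbf r=(r_1,\dots,r_p)$ of positive integers with sum $r\ge2$. In round $t$, a *scheme* chooses $H_t\in\mathbb R^{r_t\times n}$ as an arbitrary function of $H_1\boldsymbol x,\dots,H_{t-1}\boldsymbol x$, and receives $H_t\boldsymbol x$. The vector $\boldsymbol x$ is the same in all rounds. At the end the scheme outputs a set $\mathcal D$ of positions. Thus $r$ counts the checks evaluated on one word, and different words may lead to different checks.

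**Thresholds.** Following [1], a scheme *has threshold* $\Delta$ if for every admissible error:

- (D1) $\mathcal D\subseteq\{i\}$, and $\mathcal D=\emptyset$ when $a=0$;
- (D2) $\mathcal D=\{i\}$ when $|a|>\Delta$.

Let $\Gamma_2(n;\mathbf r)$ be the infimum of the achievable thresholds. In a linear code, the errors that explain a received word are determined by its syndrome. Hence $\Gamma_2(n;(r))=\Gamma_2(n,n-r)$ for $r<n$. We always have $\Gamma_2(n;\mathbf r)\ge2$, because $\boldsymbol e_0=2\boldsymbol e_0-\boldsymbol e_0$ is admissible both with $a=0$ and with $a=2$.

**Related works.** Roth [1] constructed codes with $r=2$ and threshold $\csc^2\frac{\pi}{2n}$, and Li *et al.* [2] proved them optimal. Song and Cai [5] obtained $O(n^{3/2})$ for $r=3$. These works, like [3], use a fixed parity matrix.

For randomized $1$-sparse recovery, the algorithm of [4, Section 3.1] uses about $2\log_{3/2}\log n\approx3.42\log_2\log n$ measurements. Price and Woodruff [6] proved a lower bound $\Omega(\log\log n)$. They bound the information gained in $p$ rounds by $C^p\prod_tr_t$ for an unspecified constant $C$, which determines neither the exponent for a given schedule nor the leading constant. Kamath and Price [7] studied limited adaptivity at larger sparsity.

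### B. Mathematical Preliminaries

**Table I. Notation.**

| Notation | Description |
|---|---|
| $[0,n-1]$, $\boldsymbol e_i$ | The set of positions and the unit vectors |
| $\boldsymbol x_{-i}$ | The vector $\boldsymbol x-x_i\boldsymbol e_i$ |
| $R_t$, $\bar r$ | $r_1+\dots+r_t$ and $\max_tr_t$ |
| $\mathbf 1^r$ | The schedule with $r$ rounds of one check |
| $\lambda$ | $\ln n$ if $r_p=1$ and $r\ge3$, and $1$ otherwise |
| $F_t$ | The Fibonacci numbers, with $F_1=F_2=1$ |
| $C,c$ | Positive constants depending only on $\bar r$, which may change from line to line |

The *continuants* of a schedule are defined by
$$K_{-1}=0,\qquad K_0=1,\qquad K_t=r_tK_{t-1}+K_{t-2},\qquad K=K_p.$$
Induction gives $K_t\ge R_t$ and $K_t\ge F_{t+1}$. The latter is an equality for $\mathbf 1^r$. Recall that $\varphi^{t-1}\le F_{t+1}\le\varphi^t$.

We also use the backward sequence
$$A_{p+1}=0,\qquad A_p=1,\qquad A_{t-1}=r_tA_t+A_{t+1}.$$
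The two recurrences show that $K_tA_t+K_{t-1}A_{t+1}$ does not depend on $t\in[0,p]$. Therefore
$$A_0=K,\qquad A_{t-1}\le K/F_t\quad(1\le t\le p).\tag{2}$$

For a matrix $G$ with $n$ columns, define the seminorm
$$\|\boldsymbol x\|_G=\min\{\|\boldsymbol w\|_\infty: G\boldsymbol w=G\boldsymbol x\}.$$
It measures $G\boldsymbol x$ against the noise zonotope $S_G=G[-1,1]^n$ of [3]. Note that $\|\boldsymbol x\|_G\le\|\boldsymbol x\|_\infty$, and that the seminorm is zero if $G$ has no rows.

## III. An Adaptive Construction

### A. Reading a Position Digit by Digit

One check reveals one digit, provided that the value of the outlier is known approximately.

**Lemma 3.1.** *Let $q\ge1$ and $d\ge0$ be integers, and let $a\ne0$ satisfy $|a|\ge6q\ell$. Suppose that $|\hat a-a|\le\ell$ and $z=a\exp(-d/q)+\xi$, where $|\xi|\exp(d/q)\le\ell$. Then $d$ is the integer nearest to $q\ln(\hat a/z)$.*

*Proof.* We have $\hat a=a(1+\alpha)$ and $z=a\exp(-d/q)(1+\beta)$ with $|\alpha|,|\beta|\le\frac1{6q}$. Both $|\ln(1+\alpha)|$ and $|\ln(1+\beta)|$ are at most $\frac1{5q}$. Hence $|q\ln(\hat a/z)-d|\le\frac25$. ∎

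**Labels.** Fix positive integers $q_0=1,q_1,\dots,q_p$ and $\Lambda$, where $\Lambda>1$ is allowed only if $r_p=1$. Put
$$q_{t,1}=q_{t-1},\qquad q_{t,k}=q_t\quad(2\le k\le r_t).$$
A *label* consists of $r$ digits $d_{t,k}\in[0,q_{t,k}-1]$, except that $d_{p,1}$ ranges over $[0,\Lambda q_{p-1}-1]$. There are $\Lambda P_p$ labels, where
$$P_0=1,\qquad P_t=P_{t-1}\,q_{t-1}\,q_t^{\,r_t-1}.\tag{3}$$
Assume that $\Lambda P_p\ge n$, and give the positions $j$ distinct labels $(d_{t,k}(j))$.

**The locator.** Let $S_{t-1}$ be the set of positions whose labels agree with all digits decoded before round $t$. Round $t$ evaluates
$$z_{t,k}=\sum_{j\in S_{t-1}}\exp\big(-d_{t,k}(j)/q_{t,k}\big)\,x_j,\qquad1\le k\le r_t.$$
It then performs three steps.

1. Decode $d_{t,1}$ from $z_{t,1}$ and the previous estimate $\hat a_{t-1}$ by Lemma 3.1. For $t=1$ this digit is always $0$.
2. Set $\hat a_t=z_{t,1}\exp(d_{t,1}/q_{t-1})$.
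3. Decode the other digits of the round from $z_{t,k}$ and $\hat a_t$ by Lemma 3.1.

The output is the position that has the decoded label. If some step is undefined, the output is arbitrary.

**Lemma 3.2.** *Let $x_i\ne0$. Let $\xi_{t,k}$ be the contribution of the positions $j\ne i$ to $z_{t,k}$ when the earlier digits are those of $i$. Suppose that there are numbers $\nu_1\ge\dots\ge\nu_p$ with*
$$|\xi_{t,k}|\le\nu_t,\qquad |x_i|\ge18q_t\nu_t\qquad\text{for all }t,k.$$
*If $\Lambda>1$, suppose also that $\exp(\Lambda-1)\,\nu_p\le\nu_{p-1}$. Then the locator outputs $i$.*

*Proof.* We use induction on $t$, applying Lemma 3.1 with $a=x_i$. First consider a round whose first digit has the ordinary range. For $t\ge2$, the lemma with $\ell=3\nu_{t-1}$ and $q=q_{t-1}$ shows that $d_{t,1}$ is decoded correctly. For every $t$, a correct first digit gives $|\hat a_t-x_i|\le3\nu_t$. The lemma with $\ell=3\nu_t$ and $q=q_t$ then gives the remaining digits.

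If $\Lambda>1$, the last round has only one digit. It is decoded correctly because $|\xi_{p,1}|\exp(\Lambda)\le3\nu_{p-1}$. ∎

### B. The Upper Bound

**Theorem 3.3.** *For every schedule and every $n\ge3$,*
$$\Gamma_2(n;\mathbf r)\le60\,n\,(n/\lambda)^{\frac1{K-1}}.$$
*Moreover, $\Gamma_2(n;\mathbf r)\le60n$ whenever $1\le n\le3^{K-1}$.*

*Proof.* Let $s$ be a positive integer and put $q_t=s^{K_{t-1}}$. By (3), $P_t=s^{K_t-1}$. Take $\Lambda=1+\lfloor\ln s\rfloor$ if $r_p=1$ and $r\ge3$, and $\Lambda=1$ otherwise. We claim that
$$\Lambda s^{K-1}\ge n\quad\Longrightarrow\quad\Gamma_2(n;\mathbf r)\le20ns.\tag{4}$$

Label $j\in[0,n-1]$ by its mixed-radix expansion, with the least significant digit first. Then $S_{t-1}$ is a residue class modulo $P_{t-1}$, so
$$|\xi_{t,k}|\le|S_{t-1}|-1\le\nu_t:=ns^{1-K_{t-1}}.$$
We have $q_t\nu_t=ns$. If $r_p=1$ and $r\ge3$, then $K_{p-1}>K_{p-2}$, and so $\nu_{p-1}/\nu_p\ge s\ge\exp(\Lambda-1)$. By Lemma 3.2, the locator is correct whenever $|x_i|\ge18ns$.

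The first check is $z_{1,1}=\sum_jx_j$. If $|z_{1,1}|\le19ns$, then $|a|\le20ns$, and we output $\emptyset$. Otherwise $a\ne0$ and $|x_i|\ge18ns$, and we output the position found by the locator. This proves (4).

Taking $s=3$ gives the second assertion. For the first, take $s=\lceil2(n/\lambda)^{1/(K-1)}\rceil$. The hypothesis of (4) is clear if $\lambda=1$. If $\lambda=\ln n$, we use $\ln(n/\ln n)\ge\frac12\ln n$ to get
$$\Lambda s^{K-1}\ge s^{K-1}\ln s\ge\frac{2^{K-1}n}{\ln n}\cdot\frac{\ln n}{2(K-1)}\ge n.\qquad∎$$

## IV. Geometric Properties of Partial Syndromes

The first lemma says that most columns of any matrix are short relative to its noise zonotope. It plays the role of the John normalization in [3]. The numbers $\|\boldsymbol e_i\|_G$ are $\ell_1$ sensitivities in the terminology of [8], and the bound on their sum is known. We include a proof.

**Lemma 4.1.** *For every matrix $G$, we have $\sum_i\|\boldsymbol e_i\|_G\le\operatorname{rank}(G)$.*

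*Proof.* By the Hahn–Banach theorem, there are vectors $\boldsymbol u_i$ with $\langle\boldsymbol u_i,\boldsymbol e_i\rangle=\|\boldsymbol e_i\|_G$ and $|\langle\boldsymbol u_i,\boldsymbol x\rangle|\le\|\boldsymbol x\|_G$ for all $\boldsymbol x$. Let $U$ be the matrix with these rows. It vanishes on $\operatorname{Ker}(G)$ and satisfies $\|U\boldsymbol x\|_\infty\le\|\boldsymbol x\|_\infty$. Thus $U$ has at most $\operatorname{rank}(G)$ nonzero eigenvalues, all of modulus at most one. Its trace is the sum in question. ∎

Fix $\Delta>0$. A *history* is a pair $(G,\boldsymbol z)$ consisting of the checks made so far and their answers. Let $N>0$, $0<\ell\le\Delta$ and $0\le\eta\le1$. We call the history *$(N,\ell,\eta)$-ambiguous* if at least $N$ positions $i$, called *candidates*, have both of the following properties:

- $\|\boldsymbol e_i\|_G\le1/\ell$;
- there is a *witness* $\boldsymbol x_i=a_i\boldsymbol e_i+\boldsymbol\varepsilon_i$ with
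$$G\boldsymbol x_i=\boldsymbol z,\qquad\|\boldsymbol\varepsilon_i\|_\infty\le\eta,\qquad2\Delta\le a_i\le(2+\eta)\Delta.$$

The first property means that noise can hide a change of order $\ell$ in the value of the outlier. The next lemma uses this freedom to keep many candidates through one more round.

**Lemma 4.2.** *Let $(G,\boldsymbol z)$ be $(N,\ell,\eta)$-ambiguous, and let $\kappa>0$ satisfy $\eta+2\kappa\le1$. Let $G'$ be obtained by adding $m$ rows to $G$. Suppose that $R\ge\operatorname{rank}(G')$ and $2R\ell\ge N$. Put $k^*=\lfloor\log_2(2R\ell/N)\rfloor$, and let $\omega_0,\dots,\omega_{k^*}$ be positive numbers with sum at most one.*

*Then there are $k\in[0,k^*]$ and an extension $\boldsymbol z'$ of $\boldsymbol z$ such that $(G',\boldsymbol z')$ is $(N',\ell',\eta+2\kappa)$-ambiguous, where*
$$\ell'=\frac{2^kN}{2R}\le\ell,\qquad N'=\frac{\omega_kN}{8}\cdot\frac{\ell}{\ell'}\cdot\Big(\frac{\kappa\ell'}{33\Delta}\Big)^m.$$

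*Proof.* We first choose a scale. For each candidate $i$, put $w_i=\max\{\|\boldsymbol e_i\|_{G'},1/\ell\}$. By Lemma 4.1 and $2R\ell\ge N$, at least $N/2$ candidates have $w_i\le2R/N$. Divide them into dyadic classes. For some $k\in[0,k^*]$, with $\ell'$ as in the statement, there is a set $S$ of at least $\omega_kN/2$ candidates satisfying
$$\frac1{2\ell'}<w_i\le\frac1{\ell'}.$$

Next we extend each witness to a segment. For $i\in S$, choose $\boldsymbol v_i$ with $G\boldsymbol v_i=G\boldsymbol e_i$ and $\|\boldsymbol v_i\|_\infty\le1/\ell$, and put
$$I_i=\{\boldsymbol x_i+\tau(\boldsymbol e_i-\boldsymbol v_i):0\le\tau\le\kappa\ell\}.$$
Each point of $I_i$ has syndrome $\boldsymbol z$ under $G$. It can be written as $a\boldsymbol e_i+\boldsymbol\varepsilon$ with $2\Delta\le a\le(2+\eta+\kappa)\Delta$ and $\|\boldsymbol\varepsilon\|_\infty\le\eta+\kappa$.

From now on, distances are measured in $\|\cdot\|_{G'}$. The length of $I_i$ is at least $\kappa(\ell w_i-1)$. Therefore $I_i$ contains
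$$\lfloor\ell w_i\rfloor\ge\frac{\ell w_i}2\ge\frac{\ell}{4\ell'}\tag{5}$$
points at mutual distances at least $\kappa$.

Since $3\Delta/\ell'+1\le4\Delta/\ell'$, all the segments lie in
$$B=\{\boldsymbol x:G\boldsymbol x=\boldsymbol z,\ \|\boldsymbol x\|_{G'}\le4\Delta/\ell'\}.$$
Modulo $\operatorname{Ker}(G')$, this set lies in an affine space of dimension at most $m$, and its diameter is at most $8\Delta/\ell'$. Let $\mathcal N$ be a maximal subset of $B$ with mutual distances at least $\kappa/2$. Comparing volumes of balls gives
$$|\mathcal N|\le\Big(1+\frac{32\Delta}{\kappa\ell'}\Big)^m\le\Big(\frac{33\Delta}{\kappa\ell'}\Big)^m.$$

Every point of $B$ is at distance less than $\kappa/2$ from $\mathcal N$. By (5), each segment therefore comes within $\kappa/2$ of at least $\ell/(4\ell')$ distinct points of $\mathcal N$. By double counting, some $\boldsymbol x^*\in\mathcal N$ is within $\kappa/2$ of $I_i$ for at least $N'$ indices $i\in S$.

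Set $\boldsymbol z'=G'\boldsymbol x^*$. For each such $i$, some point of $I_i$ can be changed by a vector of $\ell_\infty$-norm at most $\kappa$ so that its syndrome under $G'$ becomes $\boldsymbol z'$. This is the new witness. Finally, $\|\boldsymbol e_i\|_{G'}\le w_i\le1/\ell'$. ∎

## V. Proof of the Matching Lower Bounds

We now iterate Lemma 4.2. A large value of $k$ costs the adversary candidates, but it leaves more uncertainty in the value of the outlier. The sequence $A_t$ weighs these two effects against each other.

**Lemma 5.1.** *Consider a scheme with threshold $\Delta$. Suppose that after at most $b$ checks, where $b\ge1$, it reaches an $(N,\Delta,\frac12)$-ambiguous history, and that its remaining rounds have schedule $\mathbf r$. If $X:=4b\Delta/N\ge1$, then*
$$N\le C^KX^{K-1}L,$$
*where $L=1+\ln X$ if $r_p=1$ and $r\ge3$, and $L=1$ otherwise.*

*Proof.* We answer round $t$ by Lemma 4.2, with $m=r_t$, $R=2bR_t$ and $\kappa=2^{-t-2}$. The weights $\omega_k$ are chosen below. The parameter $\eta$ stays below one. Let $N_t,\ell_t$ be the parameters after round $t$, and put
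$$X_t=4b\Delta/N_t,\qquad Y_t=\Delta/\ell_t.$$
Then $X_0=X$ and $Y_0=1$. The hypothesis $2R\ell\ge N$ of the lemma becomes $Y_{t-1}\le R_tX_{t-1}$. Its conclusion becomes
$$Y_t=2^{-k}R_tX_{t-1}\ge Y_{t-1},\qquad X_t=\frac{D_t}{\omega_k}X_{t-1}Y_{t-1}Y_t^{\,r_t-1},\tag{6}$$
where $D_t=8(33\cdot2^{t+2})^{r_t}\le C^t$. In particular, $X_t\ge X_{t-1}$ and $1\le Y_t\le R_tX_t$, so the hypothesis holds in every round.

After the last round, every witness is an admissible error with an outlier larger than $\Delta$. On each of them the scheme receives exactly the answers we gave. By (D2), there is at most one candidate. Thus $N_p\le1$, and
$$X_p\ge4b\Delta=NX.\tag{7}$$

Define $\Phi_t=X_t^{A_t}Y_t^{A_{t+1}}$, so that $\Phi_0=X^K$ and $\Phi_p=X_p$. Since $(r_t-1)A_t+A_{t+1}=A_{t-1}-A_t$, Eq. (6) gives
$$\frac{\Phi_t}{\Phi_{t-1}}=\Big(\frac{D_t}{\omega_k}\Big)^{A_t}\big(2^{-k}R_t\big)^{A_{t-1}-A_t}.\tag{8}$$

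Call round $t$ *regular* unless $t=p$ and $r_p=1$. Let $\theta=1/(\bar r+1)$. In a regular round we have $A_{t-1}-A_t\ge\theta A_t$. This is clear if $r_t\ge2$, and for $t<p$ it follows from $A_t\le(r_{t+1}+1)A_{t+1}$.

In regular rounds we use $\omega_k=(1-2^{-\theta})2^{-\theta k}$. The total exponent of $2^k$ in (8) is then nonpositive, and so $\Phi_t\le C^{tA_{t-1}}\Phi_{t-1}$. By (2), $\sum_ttA_{t-1}\le K\sum_{t\ge1}t/F_t$, and the series converges. Hence
$$\Phi_t\le(CX)^K\quad\text{after every regular round }t.\tag{9}$$
If $r_p\ge2$, the lemma follows from (7) and (9).

If $r_p=1$, we use uniform weights $\omega_k=1/(k^*+1)$ in the last round. Then (6) gives
$$X_p\le D_p\Big(1+\log_2\frac{rX_{p-1}}{Y_{p-1}}\Big)X_{p-1}Y_{p-1}.\tag{10}$$
Here $X_{p-1}/Y_{p-1}\le X_{p-1}Y_{p-1}=\Phi_{p-1}\le(CX)^K$. Since $p\le r\le K$, increasing $C$ gives $X_p\le(CX)^K(1+\ln X)$. With (7), this settles the case $r\ge3$.

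The remaining schedule is $(1,1)$. If $k$ is the index chosen in its first round, then $Y_1=2^{-k}X$ and $X_1\le C2^{k/2}X$. Now (10) gives $X_2\le C(1+k)2^{-k/2}X^2\le CX^2$, and (7) completes the proof. ∎

**Theorem 5.2.** *For every schedule and every $n\ge3$,*
$$\max\{\Gamma_2(n;\mathbf r),\,n\}\ge c\,n\,(n/\lambda)^{\frac1{K-1}}.$$
*Consequently, $\Gamma_2(n;\mathbf r)=\Theta\big(n(n/\lambda)^{1/(K-1)}\big)$ for fixed $\mathbf r$ as $n\to\infty$.*

*Proof.* Let $\Delta>\max\{\Gamma_2(n;\mathbf r),n\}$. The empty history is $(n,\Delta,\frac12)$-ambiguous, with witnesses $2\Delta\boldsymbol e_i$. Apply Lemma 5.1 with $b=1$ and $X=4\Delta/n$.

If $X\ge n$, the required bound on $\Delta$ is immediate. Otherwise $L\le2\lambda$, so $X^{K-1}\ge n/(2\lambda C^K)$. Since $K\ge2$, this gives $X\ge c(n/\lambda)^{1/(K-1)}$. The last assertion follows from Theorem 3.3, because $(n/\lambda)^{1/(K-1)}\to\infty$. ∎

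The constants above do not depend on the number of rounds. We can therefore let $r$ grow with $n$.

**Theorem 5.3.** *For all $3\le r<n$, with absolute implied constants,*
$$\Gamma_2(n;\mathbf 1^r)=\Theta\left(\frac{n}{1+(r-\log_\varphi\ln n)_+}\Big(\frac n{\ln n}\Big)^{\frac1{F_{r+1}-1}}\right).$$

*Proof.* Write $g=1+(r-\log_\varphi\ln n)_+$ and $E=(n/\ln n)^{1/(F_{r+1}-1)}\ge1$.

For the upper bound, let $r_0=\lceil\log_\varphi\ln n\rceil+3$. Then $F_{r_0+1}-1\ge\ln n$. If $r\le r_0$, we have $g\le5$, and Theorem 3.3 suffices.

If $r>r_0$, divide the positions into $u=r-r_0$ blocks of size at most $w=\lceil n/u\rceil$, and check the sum of each block. If no sum exceeds $w$ in modulus, then $|a|\le2w$, and we output $\emptyset$. Otherwise the block with the large sum contains the outlier. Apply the second assertion of Theorem 3.3 to that block with the remaining $r_0$ checks. The resulting threshold is at most $60w\le120n/u$, and $g\le6u$.

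For the lower bound, we first show that
$$\Gamma_2(n;\mathbf 1^r)\ge cn/g.\tag{11}$$
Since $\Gamma_2\ge2$, we may assume that $n$ is large. Let $C$ be the constant of Lemma 5.1 for $\bar r=1$. For a sufficiently large absolute integer $c_0$, the number $j=\lfloor\log_\varphi\ln n\rfloor-c_0$ satisfies $C^{F_{j+1}}<n/2$, and $j\ge2$ for large $n$. Put $b=\max\{1,r-j\}$, so that $b=O(g)$.

Suppose that a scheme has threshold $\Delta=n/(8b)$. By adding checks, we may assume that it makes exactly $b+j$ of them. Answer zero to the first $b$ checks, and let $G$ be their matrix. By Lemma 4.1, at least $n/2$ positions satisfy
$$\|\boldsymbol e_i\|_G\le\frac{2b}n=\frac1{4\Delta}.$$
For each of them there is an $\boldsymbol\varepsilon_i$ with $\|\boldsymbol\varepsilon_i\|_\infty\le\frac12$ and $G(2\Delta\boldsymbol e_i+\boldsymbol\varepsilon_i)=\boldsymbol0$. The history is therefore $(n/2,\Delta,\frac12)$-ambiguous. Lemma 5.1, with $X=1$ and schedule $\mathbf 1^j$, gives $n/2\le C^{F_{j+1}}$. This contradiction proves (11).

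If $E$ exceeds a sufficiently large absolute constant, Theorem 5.2 gives $\Gamma_2(n;\mathbf 1^r)\ge cnE\ge cnE/g$. Otherwise (11) gives the required bound. ∎

**Corollary 5.4.** *For every fixed $s>0$, the least number of adaptive checks that achieves threshold $sn$ is $\log_\varphi\ln n+O_s(1)$.*

*Proof.* Let $d$ be a large constant, and keep the notation of the preceding proof. If $r\ge\log_\varphi\ln n+d$, then $E\le3$ and $g\ge d$. If $r\le\log_\varphi\ln n-d$, then $g=1$ and $E\ge\exp(\varphi^d/2)$. Apply Theorem 5.3. ∎

**Remark.** A continuant is unchanged when its arguments are reversed, by (2). Reversing a schedule therefore preserves the optimal exponent. The logarithmic factor need not be preserved: the schedule $(1,2)$ has threshold $\Theta(n^{3/2})$, while $(2,1)$ has threshold $\Theta(n^{3/2}/\sqrt{\ln n})$. Table II compares the exponents.

**Table II. Optimal exponent of $n$ in the threshold.**

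| Rounds | Exponent | $r=3$ | $r=4$ | $r=5$ | $r=6$ | $r=8$ |
|---|---|---|---|---|---|---|
| One [2], [3] | $1+\frac1{r-1}$ | $3/2$ | $4/3$ | $5/4$ | $6/5$ | $8/7$ |
| Two, best split | $1+\frac1{\lfloor r^2/4\rfloor}$ | $3/2$ | $5/4$ | $7/6$ | $10/9$ | $17/16$ |
| $r$ | $1+\frac1{F_{r+1}-1}$ | $3/2$ | $5/4$ | $8/7$ | $13/12$ | $34/33$ |

## VI. Randomized Checks and Euclidean Noise

In this section schemes are measurable, may use random coins, and output one position. The input is fixed before the coins are tossed. Let $T(n;\mathbf r)$ be the infimum of the numbers $T\ge1$ for which some scheme with schedule $\mathbf r$ outputs $i$ with probability at least $2/3$ whenever
$$|x_i|>T\|\boldsymbol x_{-i}\|_2.$$

Keeping a random $1/P$ fraction of the positions now reduces the noise by a factor $\sqrt P$. The continuants are accordingly replaced by
$$M_{-1}=0,\qquad M_0=1,\qquad M_t=\frac{r_t+1}2M_{t-1}+\frac12M_{t-2},\qquad M=M_p.$$
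Induction gives $2M-2\ge r-1$ and $M_t\ge\frac32M_{t-2}$.

For the lower bound we use a spike in Gaussian noise, as in [6]. There the spike has a known value. Here its value is random, which supplies the factor $1/\mu$ in the next lemma. Let
$$\boldsymbol x=a\boldsymbol e_J+\boldsymbol g,\tag{12}$$
where $J$ is a uniform position, $a\sim N(0,\sigma^2)$ and $\boldsymbol g\sim N(\boldsymbol0,I_n)$ are independent. Let $Z^t\in\mathbb R^{R_t}$ collect the answers of the first $t$ rounds, and put $\mu(\boldsymbol z)=\max\{1,\|\boldsymbol z\|_\infty\}$. We regard $\mathbb R^0$ as a point of measure one, at which $\mu=1$.

**Lemma 6.1.** *Run a deterministic scheme on (12), and suppose that along every history all its checks are orthonormal. Then $H_t\boldsymbol g$ is standard Gaussian and independent of $(a,J,Z^{t-1})$. Moreover, for every measurable $Q\subseteq\mathbb R^{R_t}$ and every measurable choice of lists $\mathcal L(\boldsymbol z)\subseteq[0,n-1]$,*
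$$\Pr\big[Z^t\in Q,\ J\in\mathcal L(Z^t)\big]\le\frac1n\int_Q\frac{|\mathcal L(\boldsymbol z)|}{\mu(\boldsymbol z)}\,d\boldsymbol z.$$

*Proof.* Given $(a,J,Z^{t-1})$, the projection of $\boldsymbol g$ onto the orthogonal complement of the earlier checks is standard Gaussian on that complement. This follows by induction on $t$, and it gives the first assertion.

Let $\phi$ be the standard Gaussian density on $\mathbb R^{R_t}$. Let $\boldsymbol v_j(\boldsymbol z)$ be column $j$ of the matrix of all checks chosen along the answers $\boldsymbol z$. Multiplying the conditional densities of the rounds shows that, given $a$ and $J=j$, the density of $Z^t$ is $\phi(\boldsymbol z-a\boldsymbol v_j(\boldsymbol z))$.

Fix $\boldsymbol z$, write $\boldsymbol v=\boldsymbol v_j(\boldsymbol z)$, and average over $a$. The result is the value at $\boldsymbol z$ of the centered Gaussian density with covariance $I+\sigma^2\boldsymbol v\boldsymbol v^T$. The determinant and the largest eigenvalue of this matrix both equal $u^2:=1+\sigma^2\|\boldsymbol v\|_2^2$. The density of $Z^t$ given $J=j$ is therefore at most
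$$u^{-1}\exp\big(-\|\boldsymbol z\|_2^2/(2u^2)\big)\le1/\mu(\boldsymbol z).$$
Sum over $j\in\mathcal L(\boldsymbol z)$ and integrate. ∎

**Theorem 6.2.** *For every schedule with $3\le r<n$,*
$$c\,(n/\lambda)^{\frac1{2M-2}}\le T(n;\mathbf r)\le C\,(n/\lambda)^{\frac1{2M-2}},$$
*where $c$ and $C$ depend only on $\bar r$. The upper bound holds even with success probability $5/6$.*

*Proof of the upper bound.* Put $k=2M-2$ and $s=4(n/\lambda)^{1/k}$, and let $q_t=\lceil2s^{M_{t-1}}\rceil$ for $t\ge1$. By (3),
$$P_t\ge2^{t-1}s^{2M_t-2}.$$
Take $\Lambda=1+\lfloor\frac12\ln s\rfloor$ if $r_p=1$, and $\Lambda=1$ otherwise. There are at least $n$ labels. This is clear if $r_p\ge2$, and otherwise $\Lambda s^k\ge\frac12s^k\ln s\ge4^kn/(4k)\ge n$.

Assign the labels by a uniformly random injection. Multiply the coordinates of $\boldsymbol x$ by independent random signs, which can be absorbed into the checks, and run the locator.

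A position $j\ne i$ shares the digits of the first $t-1$ rounds with $i$ with probability at most $1/P_{t-1}$. Each noise term of round $t$ in Lemma 3.2 thus has second moment at most $\|\boldsymbol x_{-i}\|_2^2/P_{t-1}$. Put
$$\nu_t=5\sqrt{\bar r}\,s^{1-M_{t-1}}\|\boldsymbol x_{-i}\|_2.$$
By Chebyshev's inequality, all noise terms are bounded by the corresponding $\nu_t$, except with probability at most $\sum_{t\ge1}2^{2-t}/25<1/6$.

If $r_p=1$, then $r\ge3$ implies $M_{p-1}-M_{p-2}\ge\frac12$, so $\nu_{p-1}\ge\sqrt s\,\nu_p\ge\exp(\Lambda-1)\nu_p$. Lemma 3.2 now applies whenever $|x_i|>270\sqrt{\bar r}\,s\|\boldsymbol x_{-i}\|_2$.

*Proof of the lower bound.* Suppose that a scheme achieves $T\ge1$. Run it on (12) with $\sigma=6T\sqrt n$. Given $J$, the coordinate $x_J$ is independent of $\boldsymbol x_{-J}$ and has density at most $1/(\sigma\sqrt{2\pi})$. Hence
$$\Pr\big[|x_J|\le T\|\boldsymbol x_{-J}\|_2\big]\le T\sqrt n/\sigma=1/6.$$
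We can therefore fix the coins so that the output is $J$ with probability at least $1/2$. Since $r<n$, Gram–Schmidt orthogonalization, with redundant checks replaced by new ones, makes the checks orthonormal without losing information. So Lemma 6.1 applies.

We construct sets $Q_t$ of small volume that are likely to contain $Z^t$. Put
$$\theta=\frac1{\bar r+2},\qquad C_1=\frac{2^{\bar r}}{2\theta},\qquad\kappa_t=2^{-t-3}.$$
Starting from $b_0=U_0=1$, define
$$b_t=\frac{9T\sqrt{\bar r\,U_{t-1}}}{\kappa_t},\qquad U_t=C_1U_{t-1}b_{t-1}b_t^{\,r_t-1}.\tag{13}$$
All the $b_t$ and $U_t$ are at least one. Define
$$\psi_t(\boldsymbol z)=\max\{1,b_t/\mu(\boldsymbol z)\},\qquad B_t(\boldsymbol z)=b_t\,\psi_{t-1}(\boldsymbol z)^\theta.$$
Finally, let $Q_0=\mathbb R^0$ and
$$Q_t=\{(\boldsymbol z,\boldsymbol z'):\boldsymbol z\in Q_{t-1},\ \boldsymbol z'\in\mathbb R^{r_t},\ \|\boldsymbol z'\|_\infty\le B_t(\boldsymbol z)\}.$$

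*Step 1: a weighted volume bound.* We claim that
$$\int_{Q_t}\psi_t^{1-2\theta}\le U_tb_t.\tag{14}$$
This holds for $t=0$. Fix $\boldsymbol z\in Q_{t-1}$ and write $B=B_t(\boldsymbol z)\ge b_t$. On the cube $\|\boldsymbol z'\|_\infty\le B$ we have $\psi_t(\boldsymbol z,\boldsymbol z')\le B/|z'_1|$, where $z_1'$ is the first coordinate of $\boldsymbol z'$. Since $r_t\theta\le1-2\theta$, the integral over this cube is at most
$$\frac{(2B)^{r_t}}{2\theta}\le C_1b_t^{\,r_t}\psi_{t-1}(\boldsymbol z)^{1-2\theta}.$$
Induction and (13) give (14).

*Step 2: the answers stay in these sets.* Let $\boldsymbol h_j(\boldsymbol z)$ be column $j$ of $H_t$ after the answers $\boldsymbol z$, and define
$$\mathcal L(\boldsymbol z)=\{j:\sigma^2\|\boldsymbol h_j(\boldsymbol z)\|_2^2>\kappa_tB_t(\boldsymbol z)^2/2\}.$$
The squared column norms sum to $r_t$. Hence $|\mathcal L(\boldsymbol z)|\le72\bar rT^2n/(\kappa_tB_t(\boldsymbol z)^2)$. Using Lemma 6.1, the inequality $1/\mu\le\psi_{t-1}/b_{t-1}$, and (14), we get
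$$\Pr\big[Z^{t-1}\in Q_{t-1},\ J\in\mathcal L(Z^{t-1})\big]\le\frac{72\bar rT^2U_{t-1}}{\kappa_tb_t^2}\le\kappa_t.$$
Also $H_t\boldsymbol x=a\boldsymbol h_J+H_t\boldsymbol g$. By the independence in Lemma 6.1,
$$\mathbb E\left[\frac{\|H_t\boldsymbol x\|_2^2}{B_t(Z^{t-1})^2}\,\mathbf 1_{J\notin\mathcal L(Z^{t-1})}\right]\le\frac{\kappa_t\,\mathbb E[a^2]}{2\sigma^2}+\frac{r_t}{b_t^2}\le\kappa_t.$$
Markov's inequality now gives $\Pr[Z^{t-1}\in Q_{t-1},\,Z^t\notin Q_t]\le2\kappa_t$. Summing over $t$, we obtain $\Pr[Z^p\notin Q_p]\le1/4$.

*Step 3: counting the outputs.* With probability at least $1/4$, the output is correct and $Z^p\in Q_p$. Lemma 6.1, applied to the list consisting of the output, gives $n\le4\int_{Q_p}1/\mu$.

For $B\ge1$, the integral of $1/\max\{1,\|\boldsymbol z'\|_\infty\}$ over $[-B,B]^m$ is at most $2^{m+1}B^{m-1}$ if $m\ge2$, and equals $2(1+\ln B)$ if $m=1$. We apply this with $m=r_p$ and $B=B_p(\boldsymbol z)$, noting that $1+\ln B_p\le(1+\ln b_p)\psi_{p-1}^\theta$. Together with (13) and (14), it gives
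$$n\le\begin{cases}CU_p,&r_p\ge2,\\ CU_p(1+\ln b_p),&r_p=1.\end{cases}\tag{15}$$

*Step 4: solving the recurrence.* Put $\beta_{-1}=0$ and $\beta_t=\ln(T\sqrt{U_t})$ for $t\ge0$. By (13), $\ln b_t\le\beta_{t-1}+Ct$, and hence
$$\beta_t\le\frac{r_t+1}2\beta_{t-1}+\frac12\beta_{t-2}+Ct.$$
By induction,
$$\beta_t\le M_t\Big(\ln T+C\sum_{\tau=1}^t\frac{\tau}{M_\tau}\Big)\le M_t(\ln T+C),$$
because $M_\tau$ grows exponentially. Thus $U_p\le C^MT^{2M-2}$ and $1+\ln b_p\le CM(1+\ln T)$.

If $T\ge n$, there is nothing to prove. Otherwise (15) gives $n/\lambda\le C^MT^{2M-2}$. Since $M\ge2$, the lower bound follows. ∎

For the schedule $\mathbf 1^r$ the recurrence is $M_t=M_{t-1}+\frac12M_{t-2}$. Therefore $M=\Theta(\rho^r)$ with $\rho=\frac{1+\sqrt3}2$.

**Corollary 6.3.** *Fix $\alpha>1$. Consider randomized algorithms that make at most $r$ adaptive linear measurements of an arbitrary $\boldsymbol x\in\mathbb R^n$ and, with probability at least $2/3$, output $\hat{\boldsymbol x}$ with*
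$$\|\boldsymbol x-\hat{\boldsymbol x}\|_2\le\alpha\min_i\|\boldsymbol x_{-i}\|_2.$$
*The least possible $r$ is $\log_\rho\ln n+O_\alpha(1)=(2.222\ldots)\log_2\ln n+O_\alpha(1)$.*

*Proof.* If $|x_i|>(2\alpha+1)\|\boldsymbol x_{-i}\|_2$, then a successful output $\hat{\boldsymbol x}$ has its largest entry, in modulus, at position $i$. So $T(n;\mathbf 1^r)\le2\alpha+1$, and Theorem 6.2 gives the lower bound.

Conversely, with $\log_\rho\ln n+O(1)$ checks, Theorem 6.2 provides a locator with an absolute threshold $T_0$ and success probability $5/6$. We precede it by a standard hashing step. For the analysis let $\|\boldsymbol x\|_2=1$, and fix a small $\gamma=\gamma(\alpha)\in(0,\frac19)$.

Hash the positions independently and uniformly into $B=\lceil12/\gamma^2\rceil$ buckets. Let $\tau_b$ be the squared norm of bucket $b$ after its largest entry is removed. Then $\tau_b^2\le\sum x_j^2x_k^2$, where the sum is over ordered pairs $j\ne k$ in that bucket. Hence $\mathbb E\sum_b\tau_b^2\le1/B$, and with probability at least $11/12$ all $\tau_b$ are at most $\gamma$.

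Next, estimate the squared norm of each bucket by averaging the squares of $O_\gamma(1)$ Gaussian measurements. By Chebyshev's inequality, all estimates are within $\gamma$ with probability at least $11/12$. Choose the bucket with the largest estimate and run the locator on it. Measure the returned coordinate, and output the vector that keeps only this coordinate of $\boldsymbol x$.

The error is always at most one. This suffices if $w:=\|\boldsymbol x\|_\infty^2\le1-\alpha^{-2}$, so assume the opposite. On the two events above, the largest entry $x_j$ of the chosen bucket satisfies $x_j^2\ge w-3\gamma>T_0^2\gamma$, provided $\gamma$ is small. With overall probability at least $2/3$, the locator then returns $j$.

If $w>2/3$, then $x_j^2>1/3$, so $x_j$ is the largest entry of $\boldsymbol x$ and the output is optimal. If $w\le2/3$, the squared error is at most
$$1-w+3\gamma\le(1+9\gamma)(1-w)\le\alpha^2(1-w)$$
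for small $\gamma$. ∎

## VII. Conclusion

For every fixed schedule of at least two exact parity checks, the optimal deterministic exponent of the single-error correction threshold is $1+\frac1{K-1}$, where $K$ is the continuant of the schedule. The exponent of [2], [3] is the case of one round. With full adaptivity we determined the threshold up to absolute constants for all $3\le r<n$. A parallel argument gives the measurement complexity of adaptive $1$-sparse $\ell_2/\ell_2$ recovery, with a fixed approximation factor, up to an additive constant. We leave open which recurrence governs two or more outliers.
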